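# The Limits of Model-Free Fair Coordination in Resource Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that share a limited resource through an unknown M-matrix, with no bounds on the size of its entries. We ask when a single controller can make the min-max fair equilibrium locally exponentially stable for all such networks. The controller may be centralized, nonlinear and of any finite order, but must be time-invariant and continuously differentiable near its equilibria. We show that such a controller exists if and only if $n\le4$. For large networks we determine how much prior knowledge is needed. Every M-matrix is column dominant for some positive weights. If these weights are known to agree within a factor $\kappa$, then the largest tolerable factor is $1+\Theta(1/n)$. This order is attained by local PI controllers with two broadcast signals.

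## 1 Introduction

This paper asks how much a controller must know about a network in order to share a scarce resource fairly. The question arises in district heating, where a shortage should be spread over all buildings although no accurate network model is available. Agner, Kergus, Rantzer, Tarbouriech and Zaccarian [1] describe the situation by

$$\dot x=-x+Bv+w,\qquad v=\operatorname{sat}(u).\tag{1}$$

Here $x\in\mathbb R^n$ collects the errors of the agents, $w$ is a constant disturbance and $B$ is an M-matrix. They give a PI controller with rank-one anti-windup whose equilibrium minimizes $\|x\|_\infty$. They conjecture that a tuning rule independent of $B$ makes this equilibrium globally stable.

Later work obtained such model-free guarantees in two neighboring settings. Decentralized anti-windup is globally stabilizing for every M-matrix [2, 3], but it minimizes a weighted 1-norm. The coordinated controller is globally stabilizing under a tuning rule and a condition that makes the disturbance rejectable [3, Theorem 4]. Fair sharing during an actual shortage was left open.

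We show that the obstacle is not specific to any one architecture. We consider all finite-dimensional, time-invariant controllers that are continuously differentiable near their equilibria, and require local exponential stability of the fair equilibrium. There are two contributions.

1. One controller can serve all M-matrices considered in [1] if and only if $n\le4$ (Theorems 1 and 3).
2. Suppose it is known that $\eta^TB>0$ for some $\eta\in[1,\kappa]^n$, and let $\kappa_n$ be the supremum of the $\kappa$ that one controller can tolerate. For an absolute constant $C$ and all sufficiently large $n$ (Theorems 2 and 4),

$$1+\frac{2\pi}{n+20}\ \le\ \kappa_n\ \le\ 1+\frac Cn .\tag{2}$$

The upper bound in (2) is the main result. Any fixed uncertainty in the weights, however small, defeats all these controllers in a large enough network. For the objective of [2, 3], no knowledge of the weights is needed.

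Several earlier ideas are related. Bierkens and Ran [4] showed that a nonnegative rank-one perturbation of a singular M-matrix can be unstable. Tegling, Bamieh and Sandberg [5] showed that localized consensus laws can lose stability as a network grows. Both concern prescribed feedback structures, whereas our bounds prescribe none. Our first reduction adapts the low-gain test for integral control of Morari [6]. Our stability proof extends the polygon argument of Dmitriev and Dynkin [7] from eigenvalues to a resolvent estimate.

Section 2 states the problem and a controller. Sections 3 and 4 treat its equilibria and stability. Section 5 derives restrictions on general controllers, and Section 6 turns them into the two impossibility results. Section 7 gives an example and Section 8 concludes.

*Notation:* We write $m=n-1$ and $[m]=\{1,\dots,m\}$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. For a matrix $A$, row $i$ is $A_i$, column $j$ is $A^j$, and $A_{TU}$ is a submatrix. Inequalities are entrywise. The function $\operatorname{sat}$ clips each entry to $[-1,1]$, and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$. The open right half-plane is $\mathbb C_+$.

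## 2 System Description and Problem Formulation

### 2.1 System Description

Let $n\ge2$. Let $\mathcal B_n(\infty)$ be the class of [1], namely the nonsingular M-matrices $B$ with $M=B^{-1}>0$. Each has a vector $\eta>0$ with $\eta^TB>0$, so this class is the union of the sets

$$\mathcal B_n(\kappa)=\{B\in\mathcal B_n(\infty):\ \eta^TB>0\text{ for some }\eta\in[1,\kappa]^n\},\qquad 1\le\kappa<\infty .$$

The condition says that raising any input raises a weighted total supply. In the heating model of [3], one may take $\eta_i$ proportional to the heat capacity of building $i$ divided by its supply-return temperature difference.

**Assumption 1.** One of the following holds.

- The disturbance is *rejectable*: $\|Mw\|_\infty<1$. We then put $\theta^0=0$ and $v^0=-Mw$.
- The disturbance is *congested*: $\theta^0\mathbf 1=Bv^0+w$ for some $\theta^0\ne0$, $k$ and $v^0$ with $v^0_k=-\operatorname{sign}\theta^0$ and $|v^0_i|<1$ for $i\ne k$.

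Both cases are open conditions on $w$ and satisfy Assumptions 1 and 2 of [1]. By [1, Lemma 2 and Theorem 1], for every $\beta>0$ the equations

$$x=B\operatorname{sat}(u)+w,\qquad x=-\beta\mathbf 1\mathbf 1^T\operatorname{dz}(u)\tag{3}$$

have exactly one solution. It satisfies $(x,\operatorname{sat}(u))=(\theta^0\mathbf 1,v^0)$, and this pair uniquely minimizes $\|x\|_\infty$ over the equilibria of (1). We call it the *fair pair*.

### 2.2 Problem Formulation

A *controller* is a system

$$\dot z=f(z,x),\qquad v=g(z,x)\in[-1,1]^n,\tag{4}$$

where $z$ ranges over a Euclidean space of any finite dimension.

**Definition 1.** A controller is *fair on $B$* if, for each $w$ satisfying Assumption 1, the closed loop has an equilibrium and every equilibrium has three properties: $(x,v)$ is the fair pair, $f$ and $g$ are $C^1$ nearby, and the closed-loop Jacobian is Hurwitz.

A controller is *destabilized by $B$* if, for some congested $w$, the closed loop has an equilibrium at the fair pair whose Jacobian has an eigenvalue in $\mathbb C_+$.

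**Problem 1.** Given $n$ and $\kappa\in[1,\infty]$, find one controller that is fair on every $B\in\mathcal B_n(\kappa)$.

The number $\kappa_n$ in (2) is the supremum of the $\kappa$ for which this is possible.

### 2.3 Proposed Feedback Controller

Let $z\in\mathbb R^n$ and $q=\operatorname{dz}(z)$. The two scalars $\sigma=\mathbf 1^Tq$ and $\bar x=\mathbf 1^Tx/n$ are broadcast. With the set point $\theta=\operatorname{median}(0,\bar x,-2\sigma)$, agent $i$ applies

$$\dot z_i=-(x_i-\theta)-|q_i|(\bar x+\sigma),\qquad u_i=z_i-(x_i-\theta).\tag{5}$$

When $q=0$, this is decentralized PI control. Near a congested equilibrium, each unsaturated agent tracks the average error, as in consensus-based load sharing.

## 3 Closed-Loop Equilibria

We first reduce the analysis of (5) to one polynomial. The controller and the classes $\mathcal B_n(\kappa)$ are invariant under relabeling, so we take $k=n$ in the congested case. Let $Z$ consist of the first $m$ columns of $B$, and put $\bar Z=[Z\ \ 0]$.

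**Lemma 1.** *Under Assumption 1, the loop (1), (5) has a unique equilibrium. It lies at the fair pair, and the controller is $C^1$ near it. For rejectable $w$, the Jacobian is Hurwitz. For congested $w$, it is Hurwitz if and only if the polynomial*

$$p(s)=\mathbf 1^T\operatorname{adj}(sI+\bar Z)\mathbf 1$$

*is Hurwitz.*

*Proof.* Summing the equations $\dot z_i=0$ gives

$$n(\bar x-\theta)+\|q\|_1(\bar x+\sigma)=0.$$

The set point $\theta$ is the projection of $\bar x$ onto an interval containing $-\sigma$. The two terms therefore cannot have opposite signs, so both vanish. If $q\ne0$, then $\theta=\bar x=-\sigma$. If $q=0$, all three are zero. Hence $x=-\sigma\mathbf 1$ and $u=z$, which gives (3) with $\beta=1$. Conversely, the solution of (3) gives an equilibrium with $z=u$.

In the rejectable case, $q=0$ and $\theta=0$ near the equilibrium. The deviations satisfy $\dot v=-Bv$ and $\dot x=-x+Bv$, which is a Hurwitz system.

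In the congested case, locally $\theta=\bar x$, $q_i=0$ for $i\le m$, and $v_n$ is constant. Let $L^\circ$ consist of the first $m$ rows of $\Pi=I-\mathbf 1\mathbf 1^T/n$. The deviations of $\tilde v=(v_1,\dots,v_m)$, $x$ and $z_n$ have the linearization

$$\dot{\tilde v}=-L^\circ Z\tilde v,\qquad \dot x=-x+Z\tilde v,\qquad \dot z_n=-|\theta^0|z_n+(\text{terms in }x).$$

This is Hurwitz exactly when $-L^\circ Z$ is. The matrix determinant lemma gives

$$s\det(sI+L^\circ Z)=\det(sI+\Pi\bar Z)=\det(sI+\bar Z)\,\frac sn\mathbf 1^T(sI+\bar Z)^{-1}\mathbf 1=\frac sn\,p(s).\qquad\square$$

## 4 Stability Properties

Give each directed edge $(i,j)$, $i\neq j$, the weight $-\bar Z_{ij}\ge0$. Let $\operatorname{wt}(P)$ be the product of the edge weights of a simple path $P$. The path expansion of cofactors [8] gives

$$p(s)=\sum_P\operatorname{wt}(P)\det(sI+\bar Z_{P^cP^c}),\tag{6}$$

where $P^c$ is the set of vertices outside $P$, and one-vertex paths have weight one. All principal minors of $\bar Z$ are nonnegative, and those avoiding $n$ are positive. Thus $p$ has degree $m$ and positive coefficients.

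### 4.1 Networks with at Most Four Agents

**Theorem 1.** *If $n\le4$, controller (5) is fair on every $B\in\mathcal B_n(\infty)$.*

*Proof.* For $n\le3$, positive coefficients suffice. For $n=4$, write $p=4s^3+c_1s^2+c_2s+c_3$. We must show that $c_1c_2>4c_3$.

Let $D_r$ be the sum of the principal $r\times r$ minors of $\bar Z$. Let $W_r$ and $G_r$ be the sums of $\operatorname{wt}(P)$ and of $\operatorname{wt}(P)\det\bar Z_{P^cP^c}$ over paths with $r$ edges. Let $F$ be the sum of $\operatorname{wt}(P)\operatorname{tr}\bar Z_{P^cP^c}$ over paths with one edge. By (6),

$$c_1=3D_1+W_1,\qquad c_2=2D_2+F+W_2,\qquad c_3=D_3+G_1+G_2+W_3 .$$

We use four comparisons.

- $D_1D_2\ge D_3>0$. The only nonzero $3\times3$ principal minor is at most $B_{11}$ times the minor on $\{2,3\}$, by a Schur complement.
- $D_1F\ge4G_1$. Each $2\times2$ principal submatrix $A$ satisfies $4\det A\le(\operatorname{tr}A)^2\le D_1\operatorname{tr}A$.
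- $D_1W_2\ge G_2$ and $W_1F\ge G_2$. Every term of $G_2$ occurs in both products.
- $W_1W_2\ge4W_3$. To a three-edge path with successive weights $a,b,c$, assign the terms $(a+c)ab+(a+c)bc=b(a+c)^2\ge4abc$ of $W_1W_2$. No term is assigned twice: a two-edge path has one extension at each end, and the four edges paired with it are distinct.

Therefore

$$c_1c_2\ge6D_1D_2+3D_1F+3D_1W_2+W_1F+W_1W_2>4c_3.\qquad\square$$

### 4.2 Networks with Nearly Equal Weights

For large networks we need a geometric estimate.

**Lemma 2.** *Let $n\ge4$, and let $\mathcal P$ be the convex hull of $\xi_1,\dots,\xi_n\in\mathbb C$. Let $s\ne0$, $\operatorname{Re}s\ge0$ and $|b_j|\le\delta$. If each $s(\xi_j-b_j)$ lies in the cone generated by $\mathcal P-\xi_j$, then*

$$\max_j|\xi_j|\le\delta\,(n/\pi+2\pi).$$

*Proof.* By conjugation, assume $\alpha=\arg s\in[0,\pi/2]$. Consider the support function $h(\phi)=\max_j\operatorname{Re}(e^{-\mathrm i\phi}\xi_j)$, whose maximum is $\max_j|\xi_j|$. The circle splits into at most $n$ arcs, on each of which a fixed $\xi_j$ is a maximizer. On such an arc, $e^{-\mathrm i\phi}\xi_j=h+\mathrm ih'$ and $h''=-h$. The cone condition gives $\operatorname{Re}(e^{-\mathrm i\phi}s(\xi_j-b_j))\le0$, and hence

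$$h\cos\alpha-h'\sin\alpha\le\delta .$$

Suppose that $h_0:=\max h-2\pi\delta>\delta n/\pi$. Then $h_0>\delta$, which excludes $\alpha=0$. Wherever $h\ge\delta$, we have $h'\ge-\delta\tan(\alpha/2)\ge-\delta$. Following the circle once from a maximizer shows that $h\ge h_0$ and $h'\ge-\delta$ throughout.

On an arc with right endpoint $\phi_1$, the bound $h''\le-h_0$ now gives $h'(\phi)\ge-\delta+h_0(\phi_1-\phi)$. The squared arc lengths sum to at least $4\pi^2/n$. Thus

$$0=\int_0^{2\pi}h'\,d\phi\ge-2\pi\delta+\frac{2\pi^2h_0}{n}>0,$$

a contradiction. $\square$

**Theorem 2.** *If $\kappa\le1+2\pi/(n+20)$, controller (5) is fair on every $B\in\mathcal B_n(\kappa)$.*

*Proof.* By Theorem 1 we may assume $n\ge5$. Suppose $p(s)=0$ with $\operatorname{Re}s\ge0$. Since $p(0)>0$, we have $s\ne0$, and so $sI+\bar Z$ is invertible. Take $\eta\in[1,\kappa]^n$ with $\eta^TB>0$ and define $\xi$ by

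$$(\eta_1\xi_1,\dots,\eta_n\xi_n)=s\mathbf 1^T(sI+\bar Z)^{-1}.$$

The equation $p(s)=0$ says that $\sum_j\eta_j\xi_j=0$, so $0\in\mathcal P$. The defining equations read

$$s\eta_j(\xi_j-1/\eta_j)=\sum_{i\ne j}\eta_i|\bar Z_{ij}|(\xi_i-\xi_j)+(\eta^T\bar Z)_j(0-\xi_j).$$

Apply Lemma 2 after subtracting $(1+1/\kappa)/2$ from all $\xi_j$ and $1/\eta_j$, with $\delta=(1-1/\kappa)/2$. Since $0\in\mathcal P$, we obtain $\kappa+1\le(\kappa-1)(n/\pi+2\pi)$. Hence $\kappa-1\ge2\pi/(n+2\pi^2)$, which contradicts the hypothesis because $2\pi^2<20$. $\square$

## 5 Restrictions on General Controllers

We now consider an arbitrary controller (4) and reduce it to one constant matrix.

Let $\mathcal Z(\kappa)$ be the set of real $n\times m$ matrices with $Z_{ij}\le0$ for $i\ne j$ and $\eta^TZ\ge0$ for some $\eta\in[1,\kappa]^n$. Let $\mathcal Z(\infty)$ be the union of these sets. For finite $\kappa$, $Z\in\mathcal Z(\kappa)$ and $\epsilon>0$,

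$$[Z\ \ 0]+\epsilon\big((n\kappa+1)I-\mathbf 1\mathbf 1^T\big)\in\mathcal B_n(\kappa).\tag{7}$$

**Definition 2.** A matrix $L\in\mathbb R^{m\times n}$ is *$\kappa$-robust* if it has rank $m$, satisfies $L\mathbf 1=0$, and $\det(sI+LZ)$ has no root in $\mathbb C_+$ for any $Z\in\mathcal Z(\kappa)$.

When we specify only some columns of $Z$, the others are zero. The root condition then applies to the corresponding principal submatrix of $LZ$, whose determinant must therefore be nonnegative. Positive row scalings of $L$ preserve robustness, since $\mathcal Z(\kappa)$ is invariant under positive column scalings.

**Lemma 3.** *Let $n\ge4$ and $1<\kappa\le\infty$. Suppose a controller is fair on some $B_0\in\mathcal B_n(\infty)$ and is destabilized by no $B\in\mathcal B_n(\kappa)$. Then a $\kappa$-robust matrix exists.*

*Proof.* For every $B$, the disturbance $w=-\mathbf 1-Be_n$ is congested, with fair pair $(-\mathbf 1,e_n)$. Choose an equilibrium controller state for $B_0$ and its disturbance. The same state is then an equilibrium for every $B$ and its disturbance, so all these loops share one linearized controller.

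The derivative of $g_n$ vanishes there, because $g_n$ attains its maximum. Write the transfer function from $x$ to the other inputs as $-(s+1)K(s)$. With $Z$ the first $m$ columns of $B$, put

$$R=(I+ZK)^{-1},\qquad S=(I+KZ)^{-1},\qquad Q=SK .$$

The closed-loop transfer function from $w$ to $x$ is $R/(s+1)$. Moreover $ZS=RZ$ and $ZQ=I-R$. Since $Z$ has full column rank, all poles of $S$ and $Q$ are eigenvalues of the closed-loop Jacobian.

*Integral action.* First take $B=B_0$. By the implicit function theorem, the equilibrium persists under small changes of $w$. It remains at the fair pair, so $x=\mathbf 1(1+M_nw)/(M_n\mathbf 1)$. Thus $R(0)=\mathbf 1M_n/(M_n\mathbf 1)$, which gives $S(0)=0$ and $Q(0)\mathbf 1=0$.

The identity $(I+KZ)S=I$ forces each row $j$ of $K$ to have a pole at zero, of order $\nu_j\ge1$. Define

$$L=\lim_{s\to0}\operatorname{diag}(s^{\nu_j})K(s).$$

Its rows are nonzero. From $K=(I+KZ)Q$ we get $L=LZQ(0)$, and so $L\mathbf 1=0$.

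*Low-gain limit.* Now take any $B\in\mathcal B_n(\kappa)$ and multiply its column $j\le m$ by $\epsilon^{\nu_j}$. The result stays in the class, so its $S$ has no pole in $\mathbb C_+$. Hence $\det(I+\operatorname{diag}(\epsilon^{\nu_j})K(\epsilon s)Z)$ has no zero there. Letting $\epsilon\to0$ and using Hurwitz's theorem, we find that

$$\det\big(\operatorname{diag}(s^{\nu_j})+LZ\big)\ne0\quad\text{for }s\in\mathbb C_+ .\tag{8}$$

By (7) and continuity of roots, this holds for all $Z\in\mathcal Z(\kappa)$.

*The poles are simple.* In this step, replace $\kappa$ by 2 if it is infinite. Use $Z^j=e_j-\gamma e_a$ in (8), with $a\neq j$ and $0\le\gamma\le\kappa$. This gives $L_{jj}\ge\kappa L_{ja}$. A nonzero row with sum zero has a positive entry, so $L_{jj}>0$. Taking $\gamma=0$ then shows that $\nu_j\le2$.

Suppose $\nu_i=2$. Let $L_{ia}<0$ be the smallest entry of row $i$, and choose $j\in[m]\setminus\{i,a\}$. Take $Z^i=e_i-e_j$ and $Z^j=e_j-\gamma e_a$ with $1<\gamma<\kappa$. These are allowed by $\eta_i=\eta_j=\kappa$ and $\eta_a=1$. The submatrix of $LZ$ on $\{i,j\}$ has positive diagonal entries, while

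$$(LZ)_{ji}=L_{ji}-L_{jj}<0,\qquad (LZ)_{ij}=L_{ij}-\gamma L_{ia}>0 .$$

After scaling the two columns, (8) has a factor $(s^2+1)(s^{\nu_j}+1)+c$ with $c>0$. For $\nu_j=1$, it has roots in $\mathbb C_+$ by Routh's criterion. For $\nu_j=2$, the same follows from $s^2=-1\pm\mathrm i\sqrt c$.

Thus all $\nu_j=1$. For $B_0$, the identity $(I+KZ)S=I$ now gives $LZS'(0)=I$, so $L$ has rank $m$. $\square$

The next lemma describes the errors of a group $T$ of agents whose integrators are at rest.

**Lemma 4.** *Let $L$ be $\kappa$-robust, let $T\subseteq[m]$ and put $U=[n]\setminus T$. Then $\det L_{TT}>0$. The matrix $H=-L_{TT}^{-1}L_{TU}$ satisfies $H\mathbf 1=\mathbf 1$ and*

$$\det(I+HG)\ge0\tag{9}$$

*for every nonnegative $G\in\mathbb R^{U\times T}$ with column sums at most $\kappa$. For $j\in[m]\setminus T$, entry $j$ of the row $\rho=L_{jU}+L_{jT}H$ is positive.*

*Proof.* Use induction on $|T|$, starting from the empty set. Suppose $\det L_{TT}>0$. Then $H\mathbf 1=\mathbf 1$ and $\rho\mathbf 1=0$ follow from $L\mathbf 1=0$. Also $\rho\ne0$, because the rows of $L$ are independent.

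Take $Z^i=e_i$ for $i\in T$ and $Z^j=e_j-e_a$, with $a\in U\setminus\{j\}$. The resulting principal minor is $\det L_{TT}\,(\rho_j-\rho_a)\ge0$. So $\rho_j$ is the largest entry of $\rho$ and is therefore positive. The minor of $L$ on $T\cup\{j\}$ equals $\rho_j\det L_{TT}>0$, which completes the induction.

For (9), take $Z_{TT}=I$ and $Z_{UT}=-G$, with weights $\kappa$ on $T$ and 1 on $U$. If $\kappa=\infty$, use a sufficiently large finite weight. Then $(LZ)_{TT}=L_{TT}(I+HG)$. $\square$

Note that $L_ix=0$ for all $i\in T$ exactly when $x_T=Hx_U$.

## 6 Optimality

We now show that no controller (4) improves on the number of agents in Theorem 1, or on the order of the tolerance in Theorem 2.

### 6.1 Networks with at Least Five Agents

**Theorem 3.** *Let $n\ge5$. Every controller (4) that is fair on at least one member of $\mathcal B_n(\infty)$ is destabilized by another. In particular, Problem 1 has no solution for $\kappa=\infty$.*

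*Proof.* Otherwise Lemma 3 gives an $\infty$-robust $L$. Applying (9) with $|T|=1$ and large $G$ shows that $L_{ia}\le0$ for $a\ne i$.

Next take $T=\{i,j\}$ and $G=\lambda[e_a\ \ e_b]$ with $\lambda\to\infty$, in both orders of $a,b$. All $2\times2$ minors of $H$ must vanish. Its two rows have sum one, so they are equal. Hence $L_ix=L_jx=0$ implies $x_i=x_j$, and we can write

$$e_i^T-e_j^T=\alpha_{ij}L_i-\alpha_{ji}L_j .$$

Sum this around a triangle. Independence of the rows shows that $\alpha_{ij}=\alpha_i$ does not depend on $j$. There is therefore a vector $\omega$ with

$$\alpha_iL_i=e_i^T-\omega^T\quad(i\in[m]),\qquad\omega^T\mathbf 1=1 .$$

If $\omega_a<0$, then $\alpha_i<0$ for each $i\ne a$, and so $\omega_b\le0$ for all $b\ne i$. Two choices of $i$ give $\omega\le0$, which is impossible. Thus $\omega\ge0$.

Let $a$ maximize $\omega_a$. Choose distinct $i,j,l\in[m]\setminus\{a\}$ such that $\omega_j,\omega_l$ are the two smallest weights in $[m]$. Then $\omega_j+\omega_l\le1/2$, with equality only for $\omega^T=(\frac14,\frac14,\frac14,\frac14,0)$. In that case $\sum_b\alpha_bL_b=0$ with nonzero coefficients, contradicting the rank of $L$. Hence $\omega_j+\omega_l<1/2$.

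The weights of $i,j,l$ are below one and the diagonal of $L$ is positive. So $\alpha_i,\alpha_j,\alpha_l>0$, and we scale them to one. For $\gamma>0$, take

$$Z^i=\epsilon e_i-e_j,\qquad Z^j=\epsilon e_j-\gamma e_l,\qquad Z^l=\epsilon e_l-\frac{e_a}{4\omega_a}.$$

This matrix lies in $\mathcal Z(\infty)$, using weights that decrease rapidly along $i,j,l,a$. As $\epsilon\to0$, the polynomial $\det(sI+LZ)$, restricted to $\{i,j,l\}$, tends to

$$s^3+(\omega_j+\tfrac14+\gamma\omega_l)s^2+\gamma(\omega_l+\tfrac14)s+\tfrac\gamma4 .$$

Since $(\omega_j+\frac14)(\omega_l+\frac14)<\frac14$, Routh's criterion gives roots in $\mathbb C_+$ for small $\gamma$. They persist for small $\epsilon$, a contradiction. $\square$

### 6.2 The Tolerance of Large Networks

For $\kappa$ near one, $L$ need not have the exact averaging form found above. We show that it has this form approximately on a small fraction of the agents, and then connect those agents in a ring. Throughout, $L$ is $\kappa$-robust with $\kappa$ finite.

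**Lemma 5.** *In Lemma 4, suppose $|U|\le t:=|T|$, and let $\omega^T=\mathbf 1^TH/t$. Then $\omega^T\mathbf 1=1$, every $\omega_a\ge-1/t$, and*

$$\sum_{i\in T}\|H_i-\omega^T\|_1\le6|U| .$$

*Proof.* The first claim follows from $H\mathbf 1=\mathbf 1$, and the second from (9) with $G=e_a\mathbf 1^T$.

Fix $a\in U$ and write $d=|U|$. Let $A=\{i:H_{ia}<\omega_a\}$, $\alpha=|A|$ and $D=\sum_{i\in A}(\omega_a-H_{ia})$. Then $\sum_i|H_{ia}-\omega_a|=2D$. Take $G^i=e_a$ for $i\in A$ and $G^i=\mathbf 1/d$ otherwise. The matrix $HG$ has rank at most two, and (9) becomes

$$0\le(1+\alpha\omega_a-D)(d+t-\alpha)-\alpha\big((t-\alpha)\omega_a+D\big)=n-\alpha+\alpha d\omega_a-nD .$$

Thus $D\le\max(1,d\omega_a)\le2+d\omega_a$, where we used $d\omega_a\ge-1$. Summing over $a$ proves the claim. $\square$

Fix a positive integer $N$ with $2N+2\le n$, and put $t=m-N$ and $\varepsilon=12N/t$.

**Lemma 6.** *There is a set $T\subset[m]$ of size $t$ for which at least $N/2-1$ agents $j\in[m]\setminus T$ have the following property. On the subspace $x_U=y$, $x_T=Hy$, the functional $L_jx$ is a positive multiple of*

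$$y_j-\omega^Ty-E_jy\tag{10}$$

*for some real row $E_j$ with $\|E_j\|_1\le\varepsilon$.*

*Proof.* For a pair $(T,j)$ with $j\in[m]\setminus T$, let $H'$ and $\omega'$ belong to $T'=T\cup\{j\}$. Define

$$E_j=\tfrac{t+1}{t}\,(H'_j-\omega'^T),$$

extended by a zero in position $j$. The complement of $T'$ in $[n]$ has $N$ elements. By Lemma 5, for fixed $T'$ the average of $\|E_j\|_1$ over $j\in T'$ is at most $6N/t$. Counting pairs, some $T$ has average at most $6N/t$ over $j\in[m]\setminus T$. At least half of these $N$ agents have $\|E_j\|_1\le\varepsilon$.

Suppose $x_T=Hy$, $x_U=y$ and $L_jx=0$, and let $y'$ be $y$ without entry $j$. Then $y_j=H'_jy'$. Averaging $x$ over $T'$ gives $(t\omega^Ty+y_j)/(t+1)=\omega'^Ty'$. Subtracting these identities shows that (10) vanishes.

Thus (10) is a multiple of the functional $\rho y$ of Lemma 4. Comparing the coefficients of $y_j$ shows that the multiple is positive if $\omega_j<1$. At most one agent has $\omega_j\ge1$, since any $N-1$ entries of $\omega$ sum to more than $-1$. $\square$

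Fix this $T$ and call these agents *good*. Scale their rows of $L$ so that the multiple in Lemma 6 is one. We now let all agents in $T$ react quickly and draw on the others in the same way.

**Lemma 7.** *Let $J$ be a set of good agents. Let $\gamma\ge0$ and $Z^j$, $j\in J$, be vectors supported in $U$, with $\omega^T\gamma\ge0$. Suppose that these columns, together with $Z^i=e_i-\gamma$ for $i\in T$, form a matrix in $\mathcal Z(\kappa)$. Then, for $s\in\mathbb C_+$, the equations*

$$y=\sum_{j\in J}Z^jv_j-\gamma\psi,\qquad\omega^Ty=\frac\psi t,\qquad sv_j=-y_j+\frac\psi t+E_jy\quad(j\in J)\tag{11}$$

*have only the solution $v=0$, $\psi=0$.*

*Proof.* Let $A$ be the principal submatrix of $LZ$ on $J\cup T$. We have $\det A_{TT}=\det L_{TT}\,(1+t\omega^T\gamma)>0$. Multiply the columns in $T$ by a factor tending to infinity. After normalization, the characteristic polynomial tends to $\det(\operatorname{diag}(sI_J,0)+A)$, whose leading coefficient is $\det A_{TT}$. By Hurwitz's theorem, this limit has no root in $\mathbb C_+$.

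Extend a solution of (11) by $v_T=Hy$, with all remaining entries zero. Then $\mathbf 1^Tv_T=\psi$, so $x=Zv$ has $x_U=y$ and $x_T=Hy$. Hence $L_ix=0$ on $T$, and $L_jx=-sv_j$ on $J$ by (10). The extended vector is in the kernel of $\operatorname{diag}(sI_J,0)+A$ and must vanish. $\square$

Let $\Omega=\max_{a\in U}\omega_a$. Since $\Omega\ge1/(N+1)$, both $1/t$ and $1/(t\Omega)$ are at most $\varepsilon$. A short chain shows that almost all good agents have comparable weights.

**Lemma 8.** *There is an absolute constant $\delta_0\in(0,1/27)$ such that, if $\varepsilon\le\delta_0$, at most two good agents have $\omega_j<\delta_0\Omega$.*

*Proof.* Suppose there are three, labeled $1,2,3$, and let $\omega_a=\Omega$. Take $\eta=\mathbf 1$ and

$$Z^1=e_1-e_2,\quad Z^2=e_2-e_3,\quad Z^3=e_3-e_a,\quad\gamma=\tfrac{27}{28}e_1+\tfrac1{28}e_a .$$

Lemma 5 gives $|\omega_j|/\Omega\le\delta_0$ for $j=1,2,3$. In particular $\omega^T\gamma>0$.

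Divide the second equation of (11) by $\Omega$ and eliminate $y$. This leaves four equations in $v_1,v_2,v_3,\psi$. Their determinant is a fixed polynomial in $s$ and in the parameters $\omega_j/\Omega$, $1/t$, $1/(t\Omega)$ and twelve entries of $E$. All these parameters have modulus at most $\delta_0$. When they vanish, the equations are

$$(s+1)v_1=\tfrac{27}{28}\psi,\quad(s+1)v_2=v_1,\quad(s+1)v_3=v_2,\quad v_3=-\tfrac1{28}\psi .$$

The determinant is then proportional to $(s+1)^3+27$, which has roots with real part $1/2$. For small enough $\delta_0$ a root remains in $\mathbb C_+$, contradicting Lemma 7. $\square$

The errors $E_j$ may be much larger than $1/n$, so they cannot be neglected. However, to leading order, any damping that they give a ring changes sign when the ring is reversed.

**Lemma 9.** *There are absolute constants $\delta_1\in(0,1)$, $\ell_0$ and $C_1$ with the following property. Suppose that $\ell\ge\ell_0$ good agents and a number $\bar\omega>0$ satisfy*

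$$|\omega_j/\bar\omega-1|\le\delta_1,\qquad\varepsilon\le\delta_1,\qquad\frac1{t\bar\omega}\le\delta_1 .$$

*Then $1-1/\kappa\le C_1/\ell$.*

*Proof.* Label these agents $1,\dots,\ell$. For $0\le\tau\le1-1/\kappa$, put $\eta_j=1/(1-\tau)$ for $j\le\ell/2$, and give all other agents weight one. With indices modulo $\ell$, consider

$$\begin{aligned}\text{forward ring:}&\quad Z^j=\ell\eta_j\Big(\frac{e_j}{\eta_j}-\frac{e_{j+1}}{\eta_{j+1}}\Big),&\gamma&=\frac{e_1}{\eta_1},\\ \text{backward ring:}&\quad Z^j=\ell\eta_j\Big(\frac{e_j}{\eta_j}-\frac{e_{j-1}}{\eta_{j-1}}\Big),&\gamma&=\frac{e_\ell}{\eta_\ell}.\end{aligned}$$

Both have $\eta^TZ=0$ and satisfy the hypotheses of Lemma 7.

*A common equation.* For the forward ring, put $p_j=\ell\eta_jv_j$ and $p_0=p_\ell+\psi$. For the backward ring, put $p_{j-1}=-\ell\eta_jv_j$ and $p_\ell=p_0-\psi$. In both cases

$$Y_j:=\eta_jy_j=p_j-p_{j-1},\qquad\psi=-\mathbf 1^TY,$$

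and $(Y,p_0)$ are linear coordinates for $(v,\psi)$. Define

$$(VY)_j=\frac1\ell\sum_{i<j}Y_i,\qquad\Delta_{ji}=\eta_j\Big(\frac1t-\frac{E_{ji}}{\eta_i}\Big),\qquad c_j=\frac{\omega_j/\eta_j+1/t}{\ell\bar\omega}.$$

Equations (11) become

$$\big((1+\lambda\zeta)I+\lambda V+\Delta\big)Y=-\frac{\lambda p_0}\ell\mathbf 1,\qquad c^TY=0,$$

with $(\lambda,\zeta)=(s,1/\ell)$ for the forward ring and $(\lambda,\zeta)=(-s,0)$ for the backward ring. Any zero $\lambda\ne0$ of

$$\Phi(\lambda,\zeta,\tau)=c^T\big((1+\lambda\zeta)I+\lambda V+\Delta\big)^{-1}\mathbf 1$$

therefore gives a nonzero solution of (11).

*Approximation of $\Phi$.* Allow complex arguments with $|\lambda-2\pi\mathrm i|\le1$ and $|\zeta|,|\tau|\le1/16$. Then $|1+\lambda\zeta|\ge1/2$, and $\mu=\lambda/(1+\lambda\zeta)$ satisfies $|\mu|\le16$. The $k$th power of $V$ has induced $\infty$-norm at most $1/k!$. So the inverse of $(1+\lambda\zeta)I+\lambda V$ has norm at most $2e^{16}$. It maps $\mathbf 1$ to the vector with entries $(1-\mu/\ell)^{j-1}/(1+\lambda\zeta)$.

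Since $\ell/t\le\varepsilon$, the hypotheses give

$$\|\Delta\|_\infty\le3\delta_1,\qquad\sum_j\Big|c_j-\frac1{\ell\eta_j}\Big|\le3\delta_1 .$$

For small $\delta_1$, the function $\Phi$ is thus holomorphic on this domain. A Neumann series and a Riemann sum give

$$\Phi=\Phi_0+O(\delta_1+1/\ell),\qquad\Phi_0=\frac{1-e^{-\mu}-\tau(1-e^{-\mu/2})}{\lambda},$$

uniformly and with an absolute implied constant.

*Motion of the zero.* At $\zeta=\tau=0$, the only zero of $\Phi_0$ in the closed $\lambda$-disc is the simple zero $2\pi\mathrm i$. By Rouché's theorem, there is an absolute $r\in(0,1/16]$ with the following property. For $|\zeta|,|\tau|\le r$ and small $\delta_1+1/\ell$, each of $\Phi$ and $\Phi_0$ has exactly one zero in the disc, counted with multiplicity. Call these zeros $\lambda(\zeta,\tau)$ and $\lambda_0(\zeta,\tau)$.

Both are holomorphic in $(\zeta,\tau)$. By compactness, their difference tends uniformly to zero with $\delta_1+1/\ell$. Factoring $\Phi_0$ at $\zeta=0$ gives

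$$\lambda_0(0,\tau)=2\pi\mathrm i-2\log(1-\tau).$$

Cauchy's estimate therefore lets us fix $\delta_1$ and $\ell_0>4/r^2$ so that

$$\operatorname{Re}\partial_\tau\lambda(0,\tau)\ge1\qquad\text{for }0\le\tau\le r/2 .\tag{12}$$

Since $\lambda(\zeta,\tau)$ stays in a disc of radius one, the Schwarz lemma gives

$$|\lambda(1/\ell,\tau)-\lambda(0,\tau)|\le\frac2{r\ell}.\tag{13}$$

*Comparison of the rings.* Lemma 7 for the backward ring with $\tau=0$ requires $\operatorname{Re}\lambda(0,0)\ge0$. For the forward ring with $\tau=\min(r/2,\,1-1/\kappa)$, it requires $\operatorname{Re}\lambda(1/\ell,\tau)\le0$. By (12) and (13),

$$0\ge\operatorname{Re}\lambda(1/\ell,\tau)\ge\operatorname{Re}\lambda(0,0)+\tau-\frac2{r\ell}\ge\tau-\frac2{r\ell}.$$

As $2/(r\ell)<r/2$, it follows that $1-1/\kappa\le2/(r\ell)$. $\square$

**Theorem 4.** *There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$. Every controller (4) that is fair on at least one member of $\mathcal B_n(\infty)$ is destabilized by some $B\in\mathcal B_n(1+C/n)$. Consequently (2) holds.*

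*Proof.* Let $L$ be $\kappa$-robust. Take $N=\lfloor cn\rfloor$, with an absolute $c>0$ so small that $\varepsilon\le\delta_0\delta_1$ for all large $n$. By Lemmas 6 and 8, at least $N/2-3$ good agents have weights in $[\delta_0\Omega,\Omega]$.

Cover this interval by an absolute number of intervals $[\bar\omega,(1+\delta_1)\bar\omega]$ with $\bar\omega\ge\delta_0\Omega$. One of them contains the weights of $\ell\ge c'n$ good agents, where $c'>0$ is absolute. Also $1/(t\bar\omega)\le\varepsilon/\delta_0\le\delta_1$.

Lemma 9 gives $1-1/\kappa\le C_1/(c'n)$, so $\kappa\le1+2C_1/(c'n)$ for large $n$. With $C=3C_1/c'$, no $(1+C/n)$-robust matrix exists. Lemma 3 proves the first claim, and Theorem 2 supplies the other half of (2). $\square$

**Remark 1.** Theorems 3 and 4 apply to the controller of [1] for all positive gains $p_i,r_i,\beta$. Its equilibria are given by (3). At $B=I$, its $n+1$ possible Jacobians are block triangular, with characteristic factors among $s+1$, $s+\beta r_k$ and $s^2+(1+p_i)s+r_i$. It is therefore fair on every $B\in\mathcal B_n(\infty)$ close to $I$. So for $n\ge5$ the model-free stability conjectured in [1] fails under every tuning, and no redesign in the sense of Definition 1 restores it.

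## 7 Numerical Example

The proof of Theorem 4 does not give a practical value of $C$. For controller (5), however, the ring can be computed directly. Take $n=250$, the size used in [1]. Theorem 2 guarantees stability for $\kappa\le1.023$.

Let $|T|=|U|=125$. For $L=L^\circ$ we have $\omega=\mathbf 1/125$ and $E=0$. Place the 124 unsaturated agents of $U$ in a ring, with $Z^j=e_j/\eta_j-e_{j+1}/\eta_{j+1}$ and $\gamma=e_1/\eta_1$. Let $\eta_j=\kappa$ for the first 62 of them, and let all other weights be one.

With $v_0=v_{124}+\psi$ and $p_j=v_j-\psi/(125s)$, equations (11) become $(1+\eta_js)p_j=p_{j-1}$ and $\sum_j(p_j-p_{j-1})/\eta_j=p_0-p_{124}$. For $s\in\mathbb C_+$, they have a nonzero solution when

$$(1+s)^{62}\big[(\kappa+1)(1+\kappa s)^{62}+\kappa-1\big]=2\kappa .$$

For $\kappa=1.25$, a numerical solution gives $s\approx0.0003\pm0.0448\,\mathrm i$. This places the tolerance of (5) at this size between about 2% and 25%. None of the theorems relies on this computation.

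## 8 Conclusion

We have determined how far model-free fair coordination extends for time-invariant controllers that are continuously differentiable near their equilibria. The M-matrix property alone permits local exponential stabilization for up to four agents, and no more. In large networks, the tolerable spread of the weights is of order exactly $1/n$, and centralized control improves on two broadcast signals by at most a constant factor.

Our positive results are local. The negative results use the freedom, also present in [1, 2], to scale the columns of $B$ arbitrarily, and we do not claim that the destabilizing matrices come from hydraulic networks. They leave open what can be achieved with known bounds on $B$, with slower than exponential convergence, or with switching controllers, which are known to stabilize any compact family of stabilizable discrete-time linear systems [9]. The sharp constant in (2) also remains open.
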